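\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{prop}{Proposition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\s}{\mathfrak s}
\renewcommand{\aa}{\mathfrak a}
\newcommand{\ii}{\mathbf i}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\G}{\mathcal G}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tod}{\xrightarrow{d}}

\begin{document}

\title[A short proof of universal asymptotics for spiked models]{How many eigenvalues exceed a level? A short proof of universal asymptotics in signal plus noise models}
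\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bykhovskaya, Gorin, and Sodin found the joint limit of the largest eigenvalues in the spiked Wigner, spiked covariance, factor, and canonical correlation models when one of the signals is critical. We give a short proof of their theorem in its full generality. One argument covers all four models and all signals at once: the number of eigenvalues above a level is read off from the signature of a small matrix, which has to be evaluated at finitely many real points only. The sole limit theorem imported from random matrix theory is the convergence of pure noise eigenvalues to the Airy point process.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Anyone who extracts a few leading components from a large data set has to decide which of them rise above the noise. In low-rank models the answer depends on a threshold. A signal stronger than the threshold creates an outlying eigenvalue with Gaussian fluctuations, while a weaker one creates no outlier. Near the threshold the fluctuations follow a transitional law, first found by \citet{BBP} for complex data.

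\citet{BGS} proved that one transitional law serves four standard models of real data, and they built confidence intervals for signal strength on this fact. Their theorem has a single statement, but its proof treats the models separately. For factors and canonical correlations the common limit appears only after a cancellation at the end of a long computation. The purpose of this paper is to give a short proof in which the four models coincide from the start.

\subsection{Models and results}

We consider spiked Wigner matrices, spiked sample covariance matrices, the factor model, and canonical correlation analysis (CCA). Each model has $r$ signals, of which $q-1$ are supercritical, one is critical, and the others are subcritical. Theorem \ref{Theorem_main}, which is \citet[Theorem 4.6]{BGS}, says that the $q$ largest eigenvalues are asymptotically independent. The first $q-1$ are Gaussian, and the last one is governed by the Airy--Green function $\G(w)$. We prove all of it, including the existence of $\G(w)$ and the values of the constants. No limit theorem for spiked matrices, local law, or rigidity estimate is assumed.

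The Gaussian limits alone go back to \citet{Paul}, \citet{CDF}, \citet{Onatski}, and \citet{BHPZ}, among others. Critical spikes of real Wishart and Wigner matrices were treated by \citet{Mo} and \citet{BV1,BV2}, with other descriptions of the limit. For additive deformations of Gaussian ensembles in which all spikes are critical, \citet{LS} recently obtained multilevel limits through $\G(w)$, and \citet{BWZ} obtained the limits of eigenvector overlaps. To our knowledge, the original proof is so far the only one that covers the whole of Theorem \ref{Theorem_main}.

\subsection{Mathematical contributions}

We keep the basic idea of \citet{BGS}, which is to express the spiked model through a sum over noise eigenvalues with Gaussian weights. Three changes shorten the argument.

First, we count eigenvalues instead of solving equations for them. The original proof adds one spike at a time, uses a different equation for each model, and follows the roots by means of a convergence theory for random meromorphic functions. We use one $r\times r$ matrix of the same form in all models (Proposition \ref{Proposition_count}). This removes the induction, the interlacing arguments, the meromorphic convergence, and the final cancellations. Small matrices of this kind are standard in the study of outliers, see \citet{BN}, \citet{BGM}, and the counting argument of \citet{KY}. Conditioning on one of the data sets in CCA is classical, cf.\ \citet{JO}, and \citet{DJO} treat central and noncentral spikes together as low-rank perturbations.

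Second, we prove the one estimate on the noise that we need (Lemma \ref{Lemma_local}), where the original proof quotes the optimal local law and then extends it to weighted sums and perturbed ensembles. Our lemma is a second moment version of the law of \citet{BMP}, and it uses their method of loop equations. For the three classical weights one integration by parts is enough, even in the presence of a hard edge.

Third, one tail bound (Lemma \ref{Lemma_tail}) gives both the existence of $\G(w)$ and the convergence to it. As in \citet{LSosoe} and \citet{LS}, we truncate the sum over eigenvalues. Those papers control the tail by estimating the positions of individual eigenvalues. We instead average the Stieltjes transform over equally spaced points of a circle, a discrete relative of the inversion formula of \citet{Pleijel}. No correlation functions or counting estimates for the Airy process are required.

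\subsection{Outline of the paper}

Section \ref{Section_models} defines the models and collects the classical facts that we use. Section \ref{Section_asymptotics} states the theorems, and Section \ref{Section_conclusion} summarizes. The proofs occupy Appendix A, on pure noise, and Appendix B, on the signals.

\section{The four models and their noise} \label{Section_models}

\subsection{Signal plus noise models}

The rank $r$ is fixed, the signal strengths are $\theta_1>\dots>\theta_r$, and the noise variance is $1$. The vectors $\mathbf u_i^*\in\mathbb R^N$ and $\mathbf v_i^*\in\mathbb R^S$ form deterministic orthonormal systems. A vector or a matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1)$. The observed eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are as follows.

\begin{itemize}
\item \emph{Spiked Wigner matrix.} They are the eigenvalues of $\sum_i\theta_i\mathbf u_i^*(\mathbf u_i^*)^\T+\mathcal E$, where $\theta_r>0$, $\mathcal E=(\mathcal Z+\mathcal Z^\T)/\sqrt{2N}$, and $\mathcal Z$ is $N\times N$ standard Gaussian.
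\item \emph{Spiked covariance model.} They are the eigenvalues of $\frac1SXX^\T$, where the $S$ columns of $X$ are i.i.d.\ $\mathcal N\bigl(0,I_N+\sum_i(\theta_i-1)\mathbf u_i^*(\mathbf u_i^*)^\T\bigr)$ and $\theta_r>1$.
\item \emph{Factor model.} They are the eigenvalues of $\frac1SXX^\T$, where $X$ is the sum of $\sum_i\sqrt{\theta_iS}\,\mathbf u_i^*(\mathbf v_i^*)^\T$ and an $N\times S$ standard Gaussian matrix, and $\theta_r>0$.
\item \emph{CCA.} They are the eigenvalues of $(\U\U^\T)^{-1}\U\V^\T(\V\V^\T)^{-1}\V\U^\T$. The columns of the $N\times S$ matrix $\U$ and the $M\times S$ matrix $\V$ are $S$ independent samples of a nondegenerate centered Gaussian vector in $\mathbb R^N\times\mathbb R^M$. The squared canonical correlations of its two parts are $1>\theta_1>\dots>\theta_r\ge0$, followed by zeros.
\end{itemize}
As $N\to\infty$, we assume for the second and third models that $\frac NS=\gamma^2+O(\frac1N)$ with $\gamma\in(0,1]$. For CCA we assume that $\frac SN=\tau_N+O(\frac1N)$ and $\frac SM=\tau_M+O(\frac1N)$, where the constants $\tau_N,\tau_M>1$ satisfy $\tau_N^{-1}+\tau_M^{-1}<1$. We write $\alpha=\tau_N-1$ and $\beta=\tau_M-1$, so that $\alpha\beta>1$. Table \ref{Table_parameters} lists the threshold $\theta^c$, the spectral edges $\lambda_\pm$, and the functions $\lambda(\theta)$, $V(\theta)$. In every case $\lambda(\theta^c)=\lambda_+$ and $\lambda'(\theta^c)=V(\theta^c)=0$.

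\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\theta^c$ & $\lambda_\pm$ & $\lambda(\theta)$ & $V(\theta)$\\
\hline\hline
Wigner & $1$ & $\pm2$ & $\theta+\frac1\theta$ & $2\bigl(1-\frac1{\theta^2}\bigr)$\\
\hline
Covariance & $1+\gamma$ & $(1\pm\gamma)^2$ & $\theta+\frac{\gamma^2\theta}{\theta-1}$ & $2\gamma^2\theta^2\bigl(1-\frac{\gamma^2}{(\theta-1)^2}\bigr)$\\
\hline
Factor & $\gamma$ & $(1\pm\gamma)^2$ & $(\theta+1)\bigl(1+\frac{\gamma^2}\theta\bigr)$ & $2\gamma^2(2\theta+1+\gamma^2)\bigl(1-\frac{\gamma^2}{\theta^2}\bigr)$\\
\hline
CCA & $\frac1{\sqrt{\alpha\beta}}$ & $\frac{(\sqrt\alpha\pm\sqrt\beta)^2}{\tau_N\tau_M}$ & $\frac{(\alpha\theta+1)(\beta\theta+1)}{\theta\tau_N\tau_M}$ & $\frac{2(1-\theta)^2(2\alpha\beta\theta+\alpha+\beta)(\alpha\beta\theta^2-1)}{\theta^2\tau_N^3\tau_M^2}$\\
\hline
\end{tabular}
\medskip
\caption{Constants of the four models.\label{Table_parameters}}
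\end{table}

In CCA we may and do assume $N\le M$. Indeed, exchanging $\U$ and $\V$ preserves the nonzero $\lambda_i$, as well as $\theta^c$, $\lambda(\theta)$, and, asymptotically, $V(\theta)/N$. Hence it preserves the statement of Theorem \ref{Theorem_main} below.

\subsection{Pure noise ensembles} \label{Section_noise}

Let $Z$ be an $(N-r)\times S$ standard Gaussian matrix. To each model we attach \emph{noise eigenvalues} $\mu_1>\dots>\mu_n$, where $n=N+O(1)$. Their density is proportional to
\begin{equation} \label{eq_density}
 \prod_{i<j}|\mu_i-\mu_j|\prod_je^{-W(\mu_j)/2},
\end{equation}
see \citet[Chapters 1 and 3]{Forrester}. There are three cases.
\begin{itemize}
\item For the Wigner model we take the eigenvalues of $\mathcal E$. Here $n=N$ and $W(x)=Nx^2/2$ on $\mathbb R$. We set $p(x)=1$, $\ell(x)=x$, $b=1$.
\item For the covariance and factor models we take the nonzero eigenvalues of $\frac1SZ^\T Z$. Here $n=\min(N-r,S)$ and $W(x)=Sx-(|S-N+r|-1)\ln x$ on $(0,\infty)$. We set $p(x)=x$, $\ell(x)=\gamma^{-2}(x-1+\gamma^2)$, $b=\gamma^{-2}$.
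\item For CCA we take the squared sample canonical correlations between $Z$ and any fixed $M\times S$ matrix of full rank. Here $n=N-r$ and $W(x)=-(M-n-1)\ln x-(S-M-n-1)\ln(1-x)$ on $(0,1)$. We set $p(x)=x(1-x)$, $\ell(x)=(\tau_N-2)x+1-\tau_N/\tau_M$, $b=\tau_N$.
\end{itemize}
In all cases $pW'-N\ell$ is an affine function with coefficients bounded in $N$. Partial fractions show that $\im(\ell/p)\ge0$ in the upper half-plane. We put
\begin{equation} \label{eq_m}
 m_N(z)=\frac1N\sum_{j=1}^n\frac1{z-\mu_j},\qquad
 m(z)=\frac{\ell(z)-b\sqrt{(z-\lambda_-)(z-\lambda_+)}}{2p(z)}=\int\frac{\mu(\dd x)}{z-x},
\end{equation}
where $\mu$ is, respectively, the semicircle, Marchenko--Pastur, or Wachter probability measure on $[\lambda_-,\lambda_+]$. The explicit formula gives
\begin{equation} \label{eq_quadratic}
 pm^2-\ell m+\ell'-\tfrac12p''=0,
\end{equation}
\begin{equation} \label{eq_sqrt}
 m(z)=m(\lambda_+)-\s\sqrt{z-\lambda_+}+O(|z-\lambda_+|),\qquad \s=\frac{b\sqrt{\lambda_+-\lambda_-}}{2p(\lambda_+)}.
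\end{equation}
Finally, we set $\kappa=\s^{-2/3}$ and $\aa_{j;N}=N^{2/3}(\mu_j-\lambda_+)/\kappa$.

\begin{prop}[{\citet[Theorems 1.1 and 1.4]{RRV}, \citet[Theorem 4]{HM}}]
In each of the three cases, in finite-dimensional distributions,
\begin{equation} \label{eq_Airy}
 \{\aa_{j;N}\}_{j\ge1}\tod\{\aa_j\}_{j\ge1},\qquad N\to\infty,
\end{equation}
where $\aa_1>\aa_2>\dots$ is the Airy$_1$ point process.
\end{prop}

These references compute the centering and the scale from the finite dimensions. This shifts $\lambda_+$ by $O(1/N)$ and multiplies $\kappa$ by $1+o(1)$, which does not affect \eqref{eq_Airy}.

\section{Asymptotics of the largest eigenvalues} \label{Section_asymptotics}

\subsection{The functions $\G(w)$ and $\mathcal T(\Theta)$}

Both objects were introduced by \citet[Section 4.1]{BGS}. We reprove their existence in Appendix A.

\begin{theorem} \label{Theorem_G}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ $\mathcal N(0,1)$ and independent of $\{\aa_j\}$. Almost surely the limit
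\begin{equation} \label{eq_G}
 \G(w)=\lim_{R\to+\infty}\Biggl[\sum_{j:\,\aa_j>-R}\frac{\xi_j^2}{w-\aa_j}-\frac2\pi\sqrt R\Biggr]
\end{equation}
exists locally uniformly in $w\in\mathbb C\setminus\{\aa_j\}$, and $\G$ decreases strictly and continuously from $+\infty$ to $-\infty$ on $(\aa_1,+\infty)$.
\end{theorem}

\begin{definition}
For $\Theta\in\mathbb R$, we let $\mathcal T(\Theta)$ be the only $w>\aa_1$ with $\G(w)=-\Theta$.
\end{definition}

\subsection{The joint limit}

\begin{theorem}[{\citet[Theorem 4.6]{BGS}}] \label{Theorem_main}
Take any of the four models and fix $1\le q\le r$. Let $\theta_1>\dots>\theta_{q-1}>\theta^c$ and $\theta_{q+1},\dots,\theta_r<\theta^c$ be fixed, and let $N^{1/3}(\theta_q-\theta^c)\to\tilde\theta\in\mathbb R$. Then, jointly and with independent limits,
\begin{align}
 \sqrt N\bigl(\lambda_i-\lambda(\theta_i)\bigr)&\tod\mathcal N\bigl(0,V(\theta_i)\bigr),\qquad 1\le i<q, \label{eq_Gauss}\\
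 N^{2/3}(\lambda_q-\lambda_+)&\tod\kappa_1\mathcal T(\kappa_2\tilde\theta), \label{eq_critical}
\end{align}
where
\[
 \kappa_1=\frac12\left[\frac{V'(\theta^c)^2}{\lambda''(\theta^c)}\right]^{1/3},\qquad
 \kappa_2=\left[\frac{\lambda''(\theta^c)^2}{V'(\theta^c)}\right]^{1/3}.
\]
If all $\theta_i$ are fixed and differ from $\theta^c$, then \eqref{eq_Gauss} holds for all $\theta_i>\theta^c$, jointly and with independent limits.
\end{theorem}

The proof works with distribution functions. By Theorem \ref{Theorem_G}, for real $x$,
\begin{equation} \label{eq_T_event}
 \{\mathcal T(\Theta)\le x\}=\{\aa_1<x,\ \G(x)+\Theta\le0\}.
\end{equation}
We show that the event $\{\lambda_i\le z\}$ has the same shape. Up to a negligible error, it says that $\mu_1<z$ and that the $i$th diagonal entry of a certain $r\times r$ matrix $H(z)$ is nonpositive. This entry obeys the central limit theorem when $z$ is away from $\lambda_+$, and it converges after rescaling to $\G(x)+\Theta$ when $z$ is near $\lambda_+$. To leading order, different diagonal entries are built from different Gaussian variables, which gives the independence.

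\section{Conclusion} \label{Section_conclusion}

The four models share a transitional law because they share an exact finite-dimensional representation, in which the weight of each noise eigenvalue is already a square. The covariance and factor models, for instance, differ only through the law of one $r\times r$ Gram matrix. Its fluctuations have order $N^{-1/2}$. They change the variance of the outliers, but cannot be seen in the critical window, whose width is $N^{-1/3}$.

\section{Appendix A: Pure noise at the edge}

This section proves Theorem \ref{Theorem_G} and the next proposition. With $\xi_j$ i.i.d.\ $\mathcal N(0,1)$ and independent of the noise eigenvalues, put
\begin{equation} \label{eq_GN}
 \G_N(w)=\sum_{j=1}^n\frac{\xi_j^2}{w-\aa_{j;N}}-\kappa N^{1/3}m(\lambda_+).
\end{equation}
Call a real number $x$ \emph{regular} if almost surely no $\aa_j$ equals $\pm x$. All but countably many numbers are regular. The letter $C$ denotes constants that may change from line to line.

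\begin{proposition} \label{Proposition_noise}
\textup{(i)} If real $z=z_N$ converge to $z^\circ>\lambda_+$, with $z^\circ<1$ for CCA, then $m_N(z)-m(z)=O_P(N^{-2/3})$ and $m_N'(z)-m'(z)=O_P(N^{-1/3})$.

\textup{(ii)} If $x$ is regular, then $(\aa_{1;N},\G_N(x))\tod(\aa_1,\G(x))$ and $\sum_j(x-\aa_{j;N})^{-2}=O_P(1)$.
\end{proposition}

\subsection{Two estimates}

\begin{lemma} \label{Lemma_local}
Let $z$ range over a bounded subset of the upper half-plane on which $|p|$ is bounded away from $0$, and put $\eta=\im z$. Then
\[
 \E|m_N(z)-m(z)|^2\le\frac C{(N\eta)^2}\qquad\text{whenever}\quad N\eta\,|\im m(z)|\ge1.
\]
\end{lemma}

\begin{proof}
We omit the argument $z$ and write
\[
 \Delta=m_N-m,\qquad \eps=\frac1{N\eta},\qquad J=\frac1N\sum_j\frac1{|z-\mu_j|^2},\qquad \omega=|\im m_N|+|\im m|.
\]
Since $|\im m_N|=\eta J$ and $|\im m|\ge\eta/C$, we have $1+J\le C\omega/\eta$. Also $|m_N|\le1+J$.

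Let $u(x)=p(x)/(z-x)$. On the interval that carries the eigenvalues $|u|\le C/\eta$, and $ue^{-W/2}$ vanishes at its ends. Integration by parts against \eqref{eq_density} therefore gives
\begin{equation} \label{eq_parts}
 \E\bigl[\mathcal L\,\overline\Delta\bigr]=-2\,\E\sum_ju(\mu_j)\frac{\partial\overline\Delta}{\partial\mu_j},\qquad
 \mathcal L=\sum_{i,j}\frac{u(\mu_i)-u(\mu_j)}{\mu_i-\mu_j}+\sum_j(u'-uW')(\mu_j),
\end{equation}
where the terms with $i=j$ are $u'(\mu_j)$. The sum under the second expectation is at most $CJ/\eta$ in absolute value. As $p$ has degree at most two,
\[
 \frac{u(x)-u(y)}{x-y}=\frac{p(z)}{(z-x)(z-y)}-\frac{p''}2.
\]
We use this, the fact that $pW'-N\ell$ is affine with bounded coefficients, and \eqref{eq_quadratic} to get
\[
 \frac{\mathcal L}{N^2}=pm_N^2-\ell m_N+\ell'-\frac{p''}2+O\Bigl(\frac{1+J}N\Bigr)
 =p\,\Delta\Bigl(m_N+m-\frac\ell p\Bigr)+O\Bigl(\frac{1+J}N\Bigr).
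\]
The imaginary parts of $m_N$, $m$, and $-\ell/p$ are all nonpositive. Dividing \eqref{eq_parts} by $N^2p(z)$ and taking imaginary parts, we find
\[
 \E\bigl[\omega|\Delta|^2\bigr]\le C\,\E\bigl[\omega(\eps|\Delta|+\eps^2)\bigr],\qquad\text{hence}\qquad \E\bigl[\omega|\Delta|^2\bigr]\le C\eps^2\,\E\omega.
\]
Now $|\im m|\le\omega\le2|\im m|+|\Delta|$ and $\eps\le|\im m|$. Thus $\E|\Delta|^2\le C\eps^2+C\eps\,\E|\Delta|$, which implies the claim.
\end{proof}

The second lemma shows that the counterterm in \eqref{eq_G} accounts for the distant eigenvalues. Put
\[
 E_N(R)=-\sum_{j:\,|\aa_{j;N}|\ge R}\frac1{\aa_{j;N}}-\kappa N^{1/3}m(\lambda_+)+\frac2\pi\sqrt R.
\]

\begin{lemma} \label{Lemma_tail}
There is a constant $C$ such that for all large $R$
\begin{equation} \label{eq_tail}
 \limsup_{N\to\infty}\E\sum_j\frac1{R^2+\aa_{j;N}^2}\le\frac C{\sqrt R},\qquad
 \limsup_{N\to\infty}\Prob\bigl(|E_N(R)|>CR^{-1/6}\bigr)\le R^{-3/2}.
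\end{equation}
\end{lemma}

\begin{proof}
Let $f_N(w)$ be \eqref{eq_GN} with every $\xi_j^2$ replaced by $1$. Then $f_N(w)=\kappa N^{1/3}(m_N(z)-m(\lambda_+))$ for $z=\lambda_++\kappa N^{-2/3}w$. Fix $w$ in the upper half-plane. By \eqref{eq_sqrt},
\[
 \kappa N^{1/3}\bigl(m(z)-m(\lambda_+)\bigr)\to-\sqrt w,\qquad
 N\im z\,|\im m(z)|\to\im w\,\im\sqrt w\ge\frac{(\im w)^2}{2|w|^{1/2}}.
\]
Lemma \ref{Lemma_local}, applied in a small half-disk around $\lambda_+$, and complex conjugation give
\begin{equation} \label{eq_f}
 \limsup_{N\to\infty}\E|f_N(w)+\sqrt w|^2\le\frac C{(\im w)^2}\qquad\text{if}\quad|\im w|\ge2|w|^{1/4}>0.
\end{equation}
The first sum in \eqref{eq_tail} equals $|\im f_N(\ii R)|/R$, so the first bound follows.

For the second bound let $k=\lceil R^{2/3}\rceil$ and $\eta=R/k$. Let $w_1,\dots,w_{2k}$ be the roots of $w^{2k}=-R^{2k}$; they satisfy $|\im w_l|\ge\eta$. For real $a$,
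\[
 \frac1{2k}\sum_l\frac1{w_l-a}=-\frac{a^{2k-1}}{a^{2k}+R^{2k}}.
\]
With $y=|a|/R$ and $k\ge3$, this differs from $-a^{-1}\mathbf 1_{|a|\ge R}$ by at most
\[
 \frac{\min(y,y^{-1})^{2k-1}}R\le\frac1{R(1+|y-1|)^{2k-1}}\le\frac1{R(1+k^2(y-1)^2)}=\frac1k\cdot\frac\eta{\eta^2+(|a|-R)^2}.
\]
Moreover, $\frac1{2k}\sum_l\sqrt{w_l}$ is a Riemann sum for $\frac1{2\pi}\int_{-\pi}^\pi\sqrt R\,e^{\ii\phi/2}\dd\phi=\frac2\pi\sqrt R$, with error $O(\sqrt R/k)$. Summing over $a=\aa_{j;N}$, we obtain
\[
 |E_N(R)|\le\frac1{2k}\sum_l\bigl|f_N(w_l)+\sqrt{w_l}\bigr|+\frac1k\sum_{w=\pm R+\ii\eta}\bigl|f_N(w)+\sqrt w\bigr|+\frac{C\sqrt R}k.
\]
The last term is at most $CR^{-1/6}$. Since $\eta\sim R^{1/3}$, the bound \eqref{eq_f} applies at all $2k+2$ points. Since $\frac1{2k}\sum_l|\im w_l|^{-1}\le CR^{-1}\ln R$, the first two terms have $L^2$ norm at most $CR^{-1}\ln R$ for large $N$. Chebyshev's inequality finishes the proof.
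\end{proof}

\subsection{Existence of $\G(w)$ and convergence to it}

As in \citet{BGS}, we separate the mean, the centered part, and an absolutely summable part of the series:
\begin{equation} \label{eq_split}
 \frac{\xi^2}{w-a}=-\frac1a+\frac{1-\xi^2}a+\frac{w\,\xi^2}{a(w-a)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{Theorem_G}]
By \eqref{eq_Airy}, \eqref{eq_tail}, and Fatou's lemma, $\sum_j(1+\aa_j^2)^{-1}<\infty$ almost surely. In particular, $\aa_j\to-\infty$. Apply \eqref{eq_split} to the points with $|\aa_j|>1$. The second terms form an almost surely convergent series by Kolmogorov's theorem, conditionally on $\{\aa_j\}$. The third terms converge absolutely and locally uniformly, because $\sum_j\xi_j^2(1+\aa_j^2)^{-1}<\infty$. It remains to prove the convergence of
\[
 Q(R)=-\sum_{j:\,1<|\aa_j|<R}\frac1{\aa_j}-\frac2\pi\sqrt R.
\]
For large regular $R<R'$ we have $E_N(R)-E_N(R')\tod Q(R')-Q(R)$ by \eqref{eq_Airy}, and hence
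\[
 \Prob\bigl(|Q(R')-Q(R)|>2CR^{-1/6}\bigr)\le2R^{-3/2}.
\]
Thus $Q(R')$ has a limit $Q(\infty)$ in probability along regular $R'$, and the same bound holds with $R'=\infty$. Choose regular $R_k\in(k,k+1)$. The Borel--Cantelli lemma gives $Q(R_k)\to Q(\infty)$ almost surely. The function $Q(R)+\frac2\pi\sqrt R$ is nondecreasing for $R>\aa_1$, and $\sqrt{R_{k+1}}-\sqrt{R_k}\to0$. Therefore $Q(R)\to Q(\infty)$ almost surely.

For $w'>w>\aa_1$ we have $\G(w)-\G(w')=\sum_j\xi_j^2\bigl(\frac1{w-\aa_j}-\frac1{w'-\aa_j}\bigr)>0$. As $w'\to+\infty$, this increases to $\sum_j\xi_j^2/(w-\aa_j)$, which is infinite by \eqref{eq_G}. As $w\downarrow\aa_1$, the term $j=1$ sends $\G(w)$ to $+\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Proposition_noise}]
(i) Let $\Delta=m_N-m$ and $\eta=N^{-1/3}$. Since $|\im m(z+\ii\eta)|\ge\eta/C$, Lemma \ref{Lemma_local} gives $\Delta(z+\ii\eta)=O_P(N^{-2/3})$. Since $\mu_1\to\lambda_+$ in probability, Taylor's formula gives $\Delta(z+\ii\eta)=\Delta(z)+\ii\eta\Delta'(z)+O_P(\eta^2)$. Compare the real and the imaginary parts.

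(ii) Take a large regular $R>2|x|$. By \eqref{eq_split},
\[
 \G_N(x)=\Biggl[\sum_{|\aa_{j;N}|<R}\frac{\xi_j^2}{x-\aa_{j;N}}-\frac2\pi\sqrt R\Biggr]+E_N(R)+\sum_{|\aa_{j;N}|\ge R}\left(\frac{1-\xi_j^2}{\aa_{j;N}}+\frac{x\,\xi_j^2}{\aa_{j;N}(x-\aa_{j;N})}\right).
\]
As $N\to\infty$, the bracket converges in distribution, jointly with $\aa_{1;N}$, to the same expression in $\{\aa_j\}$. That expression tends to $\G(x)$ as $R\to\infty$. Given the eigenvalues, the last sum has $L^1$ norm at most $\sqrt{2\Sigma}+2|x|\Sigma$, where $\Sigma=\sum_{|\aa_{j;N}|\ge R}\aa_{j;N}^{-2}\le2\sum_j(R^2+\aa_{j;N}^2)^{-1}$. By \eqref{eq_tail}, this sum and $E_N(R)$ vanish in probability as $N\to\infty$ and then $R\to\infty$. The convergence follows, see \citet[Theorem 3.2]{Billingsley}. Likewise, in $\sum_j(x-\aa_{j;N})^{-2}$ the part with $|\aa_{j;N}|<R$ converges in distribution, and the rest is at most $4\Sigma$.
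\end{proof}

\section{Appendix B: One argument for four models}

\subsection{Counting eigenvalues}

Let $n_+$ denote the number of positive eigenvalues of a symmetric matrix. Completing the square and applying Sylvester's law of inertia gives the formula of \citet{Haynsworth}: for invertible $F_{11}$,
\begin{equation} \label{eq_inertia}
 n_+\begin{pmatrix}F_{11}&F_{12}\\F_{12}^\T&F_{22}\end{pmatrix}=n_+(F_{11})+n_+\bigl(F_{22}-F_{12}^\T F_{11}^{-1}F_{12}\bigr).
\end{equation}
Apart from its noise, a model enters the argument only through Table \ref{Table_reduction}. Note that $N/K=c+O(1/N)$ and $t'(\theta)>0$. We write $t_i=t(\theta_i)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & $\chi$ & $K$ & $L$ & $c$ & $t(\theta)$ & $\delta(\theta)$\\
\hline\hline
Wigner & $0$ & $N$ & $N$ & $1$ & $\theta$ & $\theta^2$\\
\hline
Covariance & $0$ & $S$ & $S$ & $\gamma^2$ & $\theta$ & $0$\\
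\hline
Factor & $0$ & $S$ & $S$ & $\gamma^2$ & $1+\theta$ & $\theta^2$\\
\hline
CCA & $1$ & $M$ & $S-n$ & $\tau_M/\tau_N$ & $1+\frac{\tau_M\theta}{1-\theta}$ & $\frac{\tau_M\beta\theta^2}{(1-\theta)^2}$\\
\hline
\end{tabular}
\medskip
\caption{Data of the common representation.\label{Table_reduction}}
\end{table}

Extend the list of noise eigenvalues by setting $d_j=\mu_j$ for $j\le n$, $d_j=0$ for $n<j\le K$, and $d_j=1$ for $K<j\le L$.

\begin{proposition} \label{Proposition_count}
Each model can be realized together with mutually independent noise eigenvalues $(\mu_j)$, a positive definite $r\times r$ matrix $T$, and standard Gaussian vectors $g_j,g_j'\in\mathbb R^r$, $1\le j\le L$, so that the following holds. Put
\begin{gather*}
 \Gamma=\frac1K\sum_{j=1}^Kg_jg_j^\T,\qquad B=T^{1/2}\Gamma^{-1/2},\qquad y_j=\sqrt{1-\chi d_j}\,Bg_j+\sqrt{\chi d_j}\,g_j',\\
 H(z)=\frac1K\sum_{j=1}^L\frac{y_jy_j^\T}{z-d_j}-(1-\chi)I_r.
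\end{gather*}
Then for all $z>0$ outside $\{\mu_j\}$, with $z<1$ for CCA,
\begin{equation} \label{eq_count}
 \#\{i:\lambda_i>z\}=\#\{j:\mu_j>z\}+n_+(H(z)).
\end{equation}
Moreover, $T=\diag(t_i)+O_P(N^{-1/2})$, the entries $T_{ii}$ are independent, and for fixed $\theta_i$
\begin{equation} \label{eq_T_CLT}
 \sqrt K\,(T_{ii}-t_i)\tod\mathcal N\bigl(0,\,2t_i^2-2\delta(\theta_i)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We start with an observation. Let $Y$ be a random $r\times K$ matrix of full rank, $T=YY^\T/K$, and let $O$ be an independent Haar orthogonal matrix. The rows of $(KT)^{-1/2}YO$ form a uniformly distributed orthonormal system independent of $T$, and so do the rows of $(K\Gamma)^{-1/2}(g_1,\dots,g_K)$. Hence the columns of $YO$ can be realized as $Bg_1,\dots,Bg_K$. Below, $\zeta_1,\dots,\zeta_r$ are independent standard Gaussian vectors in $\mathbb R^S$.

\smallskip
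\noindent{\bf The first three models.} In the Wigner model let $D=\mathcal E$ and let $Y$ have rows $\sqrt{N\theta_i}\,\mathbf u_i^*$. In the other two, rotate $\mathbb R^N$ so that the $\mathbf u_i^*$ become the first coordinate vectors. The top $r$ rows of $X$ then form a matrix $Y$ with rows $\sqrt{\theta_i}\,\zeta_i$ or $\sqrt{\theta_iS}\,\mathbf v_i^*+\zeta_i$, respectively. The other rows form an independent standard Gaussian matrix $Z$, and we let $D=Z^\T Z/S$.

In all three cases the positive $\lambda_i$ are the positive eigenvalues of $D+Y^\T Y/K$. By orthogonal invariance, $D=O\diag(d_j)O^\T$ with Haar $O$ independent of $(d_j)$ and $Y$. Applying \eqref{eq_inertia} with each of the two diagonal blocks of
\[
 \begin{pmatrix}D-z&Y^\T/\sqrt K\\Y/\sqrt K&-I_r\end{pmatrix}
\]
gives $n_+(D+Y^\T Y/K-z)=n_+(D-z)+n_+\bigl(\frac1KY(z-D)^{-1}Y^\T-I_r\bigr)$. By the observation, this is \eqref{eq_count}. The claims on $T=YY^\T/K$ follow from the central limit theorem, the variances in \eqref{eq_T_CLT} being $0$, $2\theta_i^2$, and $2+4\theta_i$.

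\smallskip
\noindent{\bf CCA.} Let $P$ be the orthogonal projector onto the row space of $\V$. The $\lambda_i$ are the eigenvalues of the compression of $P$ to the row space of $\U$. Hence the left-hand side of \eqref{eq_count} is the positive index of the form $\langle\mathbf x,(P-z)\mathbf x\rangle$ on that space. Only the two row spaces matter, so we may pass to canonical variables and rescale rows. Then $\V$ is standard Gaussian with rows $\mathbf v_i$, the top $r$ rows of $\U$ form a matrix $Y$ with rows $\sqrt{\rho_i}\,\mathbf v_i+\zeta_i$, where $\rho_i=\theta_i/(1-\theta_i)$, and the other rows form a standard Gaussian matrix $Z$. Here $\V$, $Z$, and the $\zeta_i$ are independent.

Diagonalize the compression of $P$ to the row space of $Z$. Its eigenvalues are $\mu_j\in(0,1)$, and its eigenvectors are $\mathbf z_j=\sqrt{\mu_j}\,\mathbf e_j+\sqrt{1-\mu_j}\,\mathbf f_j$, $j\le n$, for suitable orthonormal bases $(\mathbf e_j)_{j\le M}$ of the range of $P$ and $(\mathbf f_j)_{j\le S-M}$ of its kernel. Put $\mathbf w_j=\sqrt{1-\mu_j}\,\mathbf e_j-\sqrt{\mu_j}\,\mathbf f_j$ for $j\le n$. Let $\mathbf w_{n+1},\dots,\mathbf w_L$ list the remaining $\mathbf e_j$ and then the remaining $\mathbf f_j$.

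For $j\le n$ the plane spanned by $\mathbf z_j,\mathbf w_j$ is invariant under $P-z$, whose matrix in this basis has top left entry $\mu_j-z$ and determinant $-z(1-z)$. For $j>n$ the vector $\mathbf w_j$ is an eigenvector of $P-z$ with eigenvalue $z(1-z)/(z-d_j)$. Write $\mathbf x=Y^\T\mathbf b+\sum_{j\le n}s_j\mathbf z_j$ with $\mathbf b\in\mathbb R^r$, and complete the square in each plane:
\[
 \langle\mathbf x,(P-z)\mathbf x\rangle=\sum_{j=1}^n(\mu_j-z)\tilde s_j^{\,2}+z(1-z)\sum_{j=1}^L\frac{\langle\mathbf b,Y\mathbf w_j\rangle^2}{z-d_j},
\]
where $\tilde s_j-s_j$ is linear in $\mathbf b$. This proves \eqref{eq_count} with $y_j=Y\mathbf w_j$.

Given $\V$, the law of $Z$ is invariant under orthogonal maps of the range of $P$. We may therefore take the basis $(\mathbf e_j)$ uniformly distributed and independent of $Y$, $(\mu_j)$, and $(\mathbf f_j)$. By the observation, $Y\mathbf e_j=Bg_j$ with $T=YPY^\T/M$. The vectors $Y\mathbf f_j=(\langle\zeta_i,\mathbf f_j\rangle)_{i\le r}$ are i.i.d.\ standard Gaussian, independently of $\V$, $YP$, $Z$, and the bases. Thus the $y_j$ have the required form.

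Finally, given $\V$, the variables $MT_{ii}$ are independent noncentral chi-squared with $M$ degrees of freedom and noncentralities $\rho_i|\mathbf v_i|^2$. These noncentralities are independent, hence so are the $T_{ii}$. Each $MT_{ii}$ has the law of $(\sqrt{\rho_i}\,|\mathbf v_i|+\xi_1)^2+\xi_2^2+\dots+\xi_M^2$ with independent $\mathcal N(0,1)$ variables $\xi_j$. It is thus asymptotically normal with mean $\rho_iS+M$ and variance $2\rho_i^2S+4\rho_iS+2M$, which gives \eqref{eq_T_CLT}. The off-diagonal entries of $MT$ have mean $0$ and variance $O(N)$.
\end{proof}

\subsection{The constants}

The limit of $\frac1K\sum_j\delta_{d_j}$ is the measure $\nu$ obtained from $c\mu$ by adding mass $1-c$ at $0$ and, for CCA, mass $\tau_M-1-c$ at $1$. Its total mass $|\nu|$ is $1$ for $\chi=0$ and $\alpha\tau_M/\tau_N$ for CCA. Put $h_t(x)=t(1-\chi x)+\chi x$, so that
\begin{equation} \label{eq_affine}
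 \frac{h_t(x)}{z-x}=\frac{h_t(z)}{z-x}+\chi(t-1).
\end{equation}
For $z\ge\lambda_+$, with $z<1$ for CCA, define
\[
 \Phi(z,t)=\int\frac{h_t(x)}{z-x}\,\nu(\dd x)-(1-\chi),\qquad A(z)=\int\frac{1-\chi x}{z-x}\,\nu(\dd x).
\]
The function $\Phi$ is affine in $t$ with slope $A(z)>0$, and $\Phi_z=\partial\Phi/\partial z<0$ for $z>\lambda_+$, $t>0$.

\begin{lemma} \label{Lemma_constants}
Let $\theta\ge\theta^c$, $z=\lambda(\theta)$, and $t=t(\theta)$. Then $\Phi(z,t)=0$, and for $\theta>\theta^c$
\begin{equation} \label{eq_variance}
 2c\left(\int\frac{h_t(x)^2}{(z-x)^2}\,\nu(\dd x)-\delta(\theta)A(z)^2\right)=V(\theta)\,\Phi_z(z,t)^2.
\end{equation}
With $h_+=h_{t(\theta^c)}(\lambda_+)$, we also have $\kappa_1=\kappa$ and $\kappa_2=\kappa A(\lambda_+)t'(\theta^c)/(c\,h_+)$.
\end{lemma}

\begin{proof}
Write $h=h_t(z)$, $m_\nu=\int(z-x)^{-1}\nu(\dd x)$, and $\varrho=\sqrt{(z-\lambda_-)(z-\lambda_+)}$. By \eqref{eq_affine}, $\Phi=hm_\nu+\chi(t-1)|\nu|-(1-\chi)$. We substitute into \eqref{eq_m}. In the Wigner model $\varrho=t-1/t$ and $m_\nu=1/t$. In the covariance and factor models $z=t+\frac{\gamma^2t}{t-1}$, $\varrho=t-1-\frac{\gamma^2}{t-1}$, and $m_\nu=(z+1-\gamma^2-\varrho)/(2z)=1/t$. In CCA, with $\sigma=\theta\tau_N\tau_M$,
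\begin{gather*}
 1-z=\frac{(1-\theta)(\alpha\beta\theta-1)}\sigma>0,\qquad \varrho=\frac{\alpha\beta\theta^2-1}\sigma,\qquad h=\frac{\alpha(\beta\theta+1)}{\tau_N},\\
 m_\nu=-c\,\frac{\ell(z)+\tau_N\varrho}{2z(1-z)}=-c\,\frac{(\alpha\theta+1)(\alpha\beta\theta-1)}{\sigma z(1-z)}=-\frac{\tau_M(t-1)}{\beta\theta+1}.
\end{gather*}
In each case $\Phi=0$.

By \eqref{eq_affine} and $\Phi=0$, the integral in \eqref{eq_variance} equals $h|\Phi_z|$, and $A=(1-\chi z)m_\nu+\chi|\nu|=|\nu|/h$. Differentiating $\Phi(\lambda(\theta),t(\theta))=0$ shows that $A/|\Phi_z|$ equals $\Lambda=\lambda'(\theta)/t'(\theta)$. So \eqref{eq_variance} says that $V=2c\Lambda\,(h^2/|\nu|-\delta\Lambda)$. This agrees with Table \ref{Table_parameters}, because in the four models
\begin{alignat*}{4}
 \Lambda&=1-\frac1{\theta^2},\quad&&1-\frac{\gamma^2}{(\theta-1)^2},\quad&&1-\frac{\gamma^2}{\theta^2},&&\frac{(1-\theta)^2(\alpha\beta\theta^2-1)}{\theta^2\tau_N\tau_M^2},\\
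 \frac{h^2}{|\nu|}-\delta\Lambda&=1,&&\theta^2,&&2\theta+1+\gamma^2,\quad&&\frac{2\alpha\beta\theta+\alpha+\beta}{\tau_N\tau_M}.
\end{alignat*}

Now put $\kappa'=\kappa A(\lambda_+)t'(\theta^c)/(c\,h_+)$ and let $\theta\downarrow\theta^c$. By \eqref{eq_sqrt}, the equation $\Phi=0$ gives $A(\lambda_+)t'(\theta^c)(\theta-\theta^c)\sim c\,h_+\s\sqrt{z-\lambda_+}$, that is, $\sqrt{z-\lambda_+}\sim\sqrt\kappa\,\kappa'(\theta-\theta^c)$. By \eqref{eq_m}, $|\Phi_z|\sim c\,h_+\s/(2\sqrt{z-\lambda_+})$, so \eqref{eq_variance} gives $V\sim2c\,h_+/|\Phi_z|\sim4\kappa^{3/2}\sqrt{z-\lambda_+}$. Hence $\lambda''(\theta^c)=2\kappa\kappa'^2$ and $V'(\theta^c)=4\kappa^2\kappa'$, which means $\kappa_1=\kappa$ and $\kappa_2=\kappa'$.
\end{proof}

\subsection{Proof of Theorem \ref{Theorem_main}}

Fix real $x_1,\dots,x_q$, where $x_q$ is regular and is not an atom of $\mathcal T(\kappa_2\tilde\theta)$. Define the levels and their scales by
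\[
 z_i=\lambda(\theta_i)+N^{-1/2}x_i,\quad\eps_i=N^{-1/2}\quad(i<q),\qquad z_q=\lambda_++\kappa N^{-2/3}x_q,\quad\eps_q=N^{-1/3}.
\]
Let $z_i^\circ=\lim z_i$ and $A_i=A(z_i^\circ)$. The allowed $(x_1,\dots,x_q)$ are dense, so it suffices to find the limit of $\Prob(\lambda_i\le z_i,\ 1\le i\le q)$.

\smallskip
\noindent{\bf Step 1: the entries of $H$.} Let $B_0=\diag(\sqrt{t_k})$, so that $B=B_0+O_P(N^{-1/2})$. Denoting the $k$th coordinates of $g_j,g_j'$ by $g_{kj},g_{kj}'$, define $\xi_{kj}$ by
\[
 \sqrt{h_{t_k}(d_j)}\,\xi_{kj}=\sqrt{t_k(1-\chi d_j)}\,g_{kj}+\sqrt{\chi d_j}\,g_{kj}'.
\]
These variables are i.i.d.\ $\mathcal N(0,1)$ and independent of $(d_j)$ and $T$. Let $\G_N^{(k)}$ be \eqref{eq_GN} with $\xi_j=\xi_{kj}$, so that
\begin{equation} \label{eq_edge_sum}
 \frac1N\sum_{j=1}^n\frac{\xi_{kj}^2}{z_q-\mu_j}=m(\lambda_+)+\frac{\G_N^{(k)}(x_q)}{\kappa N^{1/3}}.
\end{equation}

Fix $i\le q$. Proposition \ref{Proposition_noise} gives $K^{-2}\sum_j(z_i-d_j)^{-2}=O_P(\eps_i^2)$. Hence any sum $\frac1K\sum_j\psi_j/(z_i-d_j)$, in which the $\psi_j$ are independent with bounded variances given $(d_j)$, is within $O_P(\eps_i)$ of its conditional mean. In particular $m_N(z_i)\to m(z_i^\circ)$ in probability, by \eqref{eq_edge_sum} for $i=q$ and by Proposition \ref{Proposition_noise}(i) for $i<q$. Therefore $\widehat A_i=\frac1K\sum_j\frac{1-\chi d_j}{z_i-d_j}\to A_i$ in probability.

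Expanding $y_jy_j^\T$, we write $H(z_i)=BF_1B^\T+BF_2+F_2^\T B^\T+F_3$, where $F_1=\widehat A_iI_r+O_P(\eps_i)$ and $F_2=O_P(\eps_i)$. So $H(z_i)$ exceeds the same expression with $B_0$ in place of $B$ by $\widehat A_i(BB^\T-B_0^2)+O_P(\eps_iN^{-1/2})$. Also $BB^\T-B_0^2=T-B_0\Gamma B_0+O_P(N^{-1})$, since $BB^\T=T^{1/2}\Gamma^{-1}T^{1/2}$. We conclude that $H_{kl}(z_i)=O_P(\eps_i)$ for $k\ne l$, and
\begin{equation} \label{eq_diagonal}
 H_{kk}(z_i)=\frac1K\sum_{j=1}^L\frac{h_{t_k}(d_j)\,\xi_{kj}^2}{z_i-d_j}-(1-\chi)+A_i\,(T_{kk}-t_k\Gamma_{kk})+o_P(N^{-1/2}).
\end{equation}
In particular, by \eqref{eq_affine} and Lemma \ref{Lemma_constants},
\[
 H_{kk}(z_i)=\Phi(z_i^\circ,t_k)+o_P(1)=A_i(t_k-t_i)+o_P(1).
\]

\smallskip
\noindent{\bf Step 2: reduction to one entry.} Delete the $i$th row and column of $H(z_i)$. By Step 1, what remains converges in probability to an invertible diagonal matrix with exactly $i-1$ positive entries. Its Schur complement in $H(z_i)$ is a number $\widetilde H_i=H_{ii}(z_i)+O_P(\eps_i^2)$. By \eqref{eq_inertia}, with probability tending to $1$ we have $n_+(H(z_i))=i-1+\mathbf 1_{\widetilde H_i>0}$, and then \eqref{eq_count} yields
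\begin{equation} \label{eq_event}
 \lambda_i\le z_i\quad\Longleftrightarrow\quad\mu_1<z_i\ \text{ and }\ \widetilde H_i\le0.
\end{equation}
For $i<q$ the condition $\mu_1<z_i$ holds with probability tending to $1$. For $i=q$ it reads $\aa_{1;N}<x_q$.

\smallskip
\noindent{\bf Step 3: the critical signal.} Apply \eqref{eq_affine} in \eqref{eq_diagonal} with $k=i=q$. The poles with $j\le n$ contribute through \eqref{eq_edge_sum}. The other terms are averages of $\xi_{qj}^2$ with bounded deterministic coefficients, and we replace them by their means at the cost of $O_P(N^{-1/2})$. Thus
\[
 H_{qq}(z_q)=\Phi(\lambda_+,t_q)+\frac{c\,h_+}{\kappa N^{1/3}}\,\G_N^{(q)}(x_q)+O_P(N^{-1/2}).
\]
Since $\Phi(\lambda_+,t_q)=A(\lambda_+)(t_q-t(\theta^c))$, the formula for $\kappa_2$ in Lemma \ref{Lemma_constants} gives
\begin{equation} \label{eq_Hq}
 N^{1/3}\widetilde H_q=\frac{c\,h_+}\kappa\Bigl(\G_N^{(q)}(x_q)+\kappa_2\tilde\theta\Bigr)+o_P(1).
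\end{equation}

\smallskip
\noindent{\bf Step 4: the supercritical signals.} Let $i<q$ and $\phi_i=|\Phi_z(z_i^\circ,t_i)|$. By \eqref{eq_diagonal}, \eqref{eq_affine}, and Proposition \ref{Proposition_noise}(i), $H_{ii}(z_i)=\Phi(z_i,t_i)+\Xi_i+o_P(N^{-1/2})$, where
\[
 \Xi_i=A_i(T_{ii}-t_i)+\frac1K\sum_{j=1}^L\left[\frac{h_{t_i}(d_j)(\xi_{ij}^2-1)}{z_i-d_j}-A_it_i(g_{ij}^2-1)\mathbf 1_{j\le K}\right].
\]
Since $\Phi(z_i^\circ,t_i)=0$, this means
\begin{equation} \label{eq_Hi}
 \sqrt N\,\widetilde H_i=\sqrt N\,\Xi_i-\phi_ix_i+o_P(1).
\end{equation}
Condition on $(d_j)$, on the event $\mu_1<(\lambda_++z_i^\circ)/2$, whose probability tends to $1$. The brackets are centered, independent of each other and of $T$, and have bounded fourth moments. The covariance of $h_{t_i}(d_j)\xi_{ij}^2$ and $g_{ij}^2$ is $2t_i(1-\chi d_j)$, which vanishes for $j>K$. By Proposition \ref{Proposition_noise}(i), the sum of the variances of the brackets divided by $K$ converges in probability to
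\[
 2\int\frac{h_{t_i}(x)^2}{(z_i^\circ-x)^2}\,\nu(\dd x)-4A_i^2t_i^2+2A_i^2t_i^2.
\]
By \eqref{eq_T_CLT}, the first term of $\Xi_i$ adds $A_i^2(2t_i^2-2\delta(\theta_i))$. Lyapunov's theorem, $N/K\to c$, and \eqref{eq_variance} now show that the conditional law of $\sqrt N\,\Xi_i/\phi_i$ converges weakly, in probability, to $\mathcal N(0,V(\theta_i))$.

\smallskip
\noindent{\bf Step 5: the joint law.} Given $(d_j)$, the variable $\Xi_i$ depends only on $T_{ii}$ and the $i$th coordinates of the vectors $g_j,g_j'$, while $\G_N^{(q)}(x_q)$ depends only on their $q$th coordinates. These $q$ variables are thus conditionally independent, and the conditional limits in Step 4 are not random. By Proposition \ref{Proposition_noise}(ii), the variables $\sqrt N\,\Xi_i/\phi_i$, $i<q$, and the pair $(\aa_{1;N},\G_N^{(q)}(x_q))$ converge jointly to independent limits. We insert \eqref{eq_Hq} and \eqref{eq_Hi} into \eqref{eq_event}. The limiting events have boundaries of probability $0$, by the choice of $x_q$ and because $V(\theta_i)>0$. Hence
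\begin{multline*}
 \lim_{N\to\infty}\Prob(\lambda_i\le z_i,\ 1\le i\le q)\\
 =\Prob\bigl(\aa_1<x_q,\ \G(x_q)+\kappa_2\tilde\theta\le0\bigr)\prod_{i<q}\Prob\bigl(\mathcal N(0,V(\theta_i))\le x_i\bigr).
\end{multline*}
By \eqref{eq_T_event}, the first factor is $\Prob(\mathcal T(\kappa_2\tilde\theta)\le x_q)$. As $\kappa=\kappa_1$, this proves \eqref{eq_Gauss} and \eqref{eq_critical} with independent limits. If there is no critical signal, the same argument applies with the level $z_q$ and Step 3 omitted. \qed

\end{document}
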